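# On the Edge of Chaos at Finite Width and Arbitrary Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Initialization decides how far the difference between two inputs travels through a deep network. For smooth activation functions and infinite width, Hayou, Doucet and Rousseau (2019) showed that the correlation on the Edge of Chaos satisfies $1-c^L\sim\beta_q/L$ at depth $L$. We remove the infinite-width assumption for smooth Tanh-like activation functions, with no restriction on the ratio of $L$ to the width $N$. On the Edge of Chaos of the finite network, we obtain the exact asymptotics of every positive moment of $1-c^L$ as $\min(L,N)\to\infty$. The infinite-width law remains exact at all depths for the moment of order $1/2$, and for no other. The mean passes from $\beta_q/L$ to an explicit multiple of $1/\sqrt{NL}$.

## 1. Introduction

The correlation between the representations of two inputs measures how well a random network tells them apart. At infinite width, Poole et al. (2016) and Schoenholz et al. (2017) identified an ordered phase and a chaotic phase, separated by the Edge of Chaos (EOC). Hayou et al. (2019, Proposition 3) proved that on the EOC a smooth activation function gives $1-c^L\sim\beta_q/L$, against order $1/L^2$ for ReLU.

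At finite width $N$, the correlation is random and its fluctuations accumulate with depth. Roberts et al. (2022) and Hanin (2022) treat these fluctuations by expansions governed by $L/N$. For $L$ proportional to $N$, Li et al. (2022) obtain a diffusion limit when the activation function is shaped towards the identity, and Li and Nica (2024) derive a diffusion for ReLU. Tamai et al. (2023) study finite-size scaling numerically. The closest work is Caesar (2026), who models the logarithm of an infinitesimal distance as a random walk, computes its drift and variance to order $1/N$ by an expansion checked against simulations, and defines the finite-width EOC as the set where the drift vanishes. We know of no earlier proof of the rate for two fixed inputs when $L/N$ is unbounded. A diffusion limit cannot supply it, because the moments then come from events of vanishing probability.

We make three contributions. We first prove that the finite-width EOC exists and that Caesar's expansion of it is correct (Proposition 1). Our main result then gives all positive moments of $1-c^L$ on this edge, with a relative error that is small uniformly in the depth (Theorem 1). In particular, for an explicit constant $\nu$ and a standard Gaussian $Z$,

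$$\mathbb E\sqrt{1-c^L}\sim\sqrt{\frac{\beta_q}{L}},\qquad \mathbb E[1-c^L]\sim\frac{\beta_q}{L}\,\mathbb E\big[\sqrt t Z\coth(\sqrt t Z)\big],\qquad t=\frac{\nu L}{N}.$$

Finally, we describe the rare networks that carry these moments, and the effect of missing the edge by order $1/N$ (Propositions 2 and 3).

The $t^{-1/2}$ decay behind these formulas is classical for critical branching processes in random environment (Kozlov, 1976) and for the stochastic logistic equation (Graham and Schenzle, 1982). Goverse et al. (2025) prove a related intermittency for random circle maps. Our argument combines perturbed test functions (Kushner, 1984) with the diffusion proof of Bougerol's identity (Bougerol, 1983; Alili et al., 1997). The proofs are in the Appendix.

## 2. On finite-width networks and their stability

### 2.1 Setup and notations

Consider the fully connected network of width $N$ given by

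$$y^1(a)=W^1a+\mathsf b^1,\qquad y^l(a)=W^l\phi(y^{l-1}(a))+\mathsf b^l\quad(l\ge2).$$

All weights and biases are independent centred Gaussians. The biases have variance $\sigma_{b,N}^2$. The weights have variance $\sigma_{w,N}^2/N$, or $\sigma_{w,N}^2/d$ in the first layer.

Fix any two inputs $a\neq b$ in $\mathbb R^d$. Given the previous layers, the pairs $(y^l_i(a),y^l_i(b))$ are i.i.d. centred Gaussian vectors with covariance

$$q^l_{ab}=\sigma_{b,N}^2+\frac{\sigma_{w,N}^2}{N}\sum_{j=1}^N\phi(y_j^{l-1}(a))\,\phi(y_j^{l-1}(b)).$$

We study the random correlation $c^l=q^l_{ab}/\sqrt{q^l_{aa}q^l_{bb}}$.

We assume that $\sigma^N=(\sigma_{b,N},\sigma_{w,N})$ converges to some $\sigma=(\sigma_b,\sigma_w)$. Let $Z,Z_1,Z_2$ be independent standard Gaussians, and set

$$F(x)=\sigma_b^2+\sigma_w^2\,\mathbb E[\phi(\sqrt xZ)^2],\qquad \chi(x)=\sigma_w^2\,\mathbb E[\phi'(\sqrt xZ)^2].$$

**Definition 1 (Regular point).** We call $\sigma$ a regular point of the EOC of $\phi$ if:

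1. $\phi\in\mathcal C^3$, the functions $\phi,\phi',\phi'',\phi'''$ are bounded, and $\phi'(x)\ge C^{-1}e^{-Cx^2}$ for some $C>0$;
2. $\sigma_b>0$, and $F$ has a globally attracting fixed point $q$ with $|F'(q)|<1$ and $\chi(q)=1$.

Following Hayou et al. (2019), $\phi$ is *Tanh-like* if it is bounded, $\phi(0)=0$, $\phi'\ge0$, $x\phi''(x)\le0$, and $\phi'(x)\gtrsim e^{-C|x|}$ at infinity.

**Lemma 1.** If $\phi$ is Tanh-like with three bounded continuous derivatives, then every point of its EOC with $\sigma_b>0$ is regular.

*Example:* Lemma 1 applies to Tanh and Arctan.

From now on $\sigma$ is a regular point. We write $\alpha=F'(q)$, $\gamma=\chi'(q)/(1-\alpha)$, and

$$\beta_q=\frac{2\,\mathbb E[\phi'(\sqrt qZ)^2]}{q\,\mathbb E[\phi''(\sqrt qZ)^2]},\qquad \nu=\frac{\sigma_w^4}{4}\operatorname{Var}\Big[Z_1^2\phi'(\sqrt qZ_2)^2+\gamma\,\phi(\sqrt qZ_2)^2\Big].$$

Conditioning on $Z_2$ shows that $\nu\ge1/2$.

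### 2.2 Limiting behaviour of small perturbations

The equation $\chi(q)=1$ says that small perturbations keep their size at infinite width. The next definition expresses the same requirement at width $N$.

**Definition 2 (Finite-width EOC).** Let $\lambda_N=\lim_{l\to\infty}l^{-1}\,\mathbb E\log\|\partial y^l(a)/\partial a_1\|^2$. We denote by $\mathrm{EOC}_N$ the set of parameters for which $\lambda_N=0$.

To locate this set, we use the curve $\sigma(s)$ with weight variance $e^s\sigma_w^2$ and bias variance $q-e^s(q-\sigma_b^2)$, along which $q$ remains a fixed point. With $\phi,\phi'$ evaluated at $\sqrt qZ$, put

$$v_0=3\sigma_w^4\mathbb E[\phi'^4]-1,\qquad v_1=\sigma_w^4\operatorname{Var}[\phi^2],\qquad v_2=\sigma_w^4\mathbb E[\phi^2\phi'^2],$$

$$\kappa=-\frac{v_0}2+\frac{\big(\chi''(q)-\chi'(q)^2+\gamma F''(q)\big)v_1+4\chi'(q)v_2}{2(1-\alpha^2)}.$$

**Proposition 1 (Existence of $\mathrm{EOC}_N$).** For large $N$, the limit $\lambda_N$ exists and does not depend on $a$. If $\sigma^N=\sigma(s_N)$ with $|s_N|\le N^{-1/2}$, then

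$$\lambda_N=s_N+\kappa/N+O(N^{-3/2}).$$

Moreover, for large $N$ there is $s_N=-\kappa/N+O(N^{-3/2})$ such that $\sigma(s_N)\in\mathrm{EOC}_N$.

*Remark:* The coefficient $\kappa$ and the initialization $\sigma(-\kappa/N)$ are due to Caesar (2026), where $\kappa$ is called $a_1$. Our $4\nu$ plays the role of the variance coefficient $b_1$ there.

## 3. Edge of Chaos at finite width

### 3.1 Convergence rate at all depths

Let $B$ be a standard Brownian motion. For $p,t>0$ define

$$A_t=\int_0^te^{2B_s}\,ds,\qquad M_p(t)=\mathbb E\big[(t/A_t)^p\big].$$

**Theorem 1 (Convergence rate for finite networks).** Let $N\to\infty$, let $L=L_N\to\infty$ at any speed, and put $t=\nu L/N$. Assume that

$$\lambda_N=O(1/N)\qquad\text{and}\qquad\lambda_N\sqrt{NL}\to0,\tag{1}$$

which is automatic on $\mathrm{EOC}_N$. Then, for every $p>0$,

$$\mathbb E\big[(1-c^L)^p\big]\sim\Big(\frac{\beta_q}{L}\Big)^pM_p(t).\tag{2}$$

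Here $M_p(0+)=1$, $M_{1/2}\equiv1$, $M_1(t)=\mathbb E[B_t\coth B_t]$, and

$$M_p(t)\sim\frac{2^p\,\Gamma(p)}{\sqrt{2\pi}}\,t^{p-1/2}\qquad(t\to\infty).\tag{3}$$

Since $L_N$ is arbitrary, the result is uniform. If $\sigma^N\in\mathrm{EOC}_N$, then for each $p,\epsilon>0$ there is $n_0$ such that the ratio of the two sides of (2) lies in $[1-\epsilon,1+\epsilon]$ for **all** $N\ge n_0$ and **all** $L\ge n_0$. This includes a fixed large width with depth tending to infinity.

By Proposition 1, condition (1) holds in each of the following cases.

| Initialization | Depths covered |
|---|---|
| Infinite-width EOC, $\sigma^N=\sigma$ | $L=o(N)$ |
| Explicit correction, $\sigma^N=\sigma(-\kappa/N)$ | $L=o(N^2)$ |
| $\sigma^N\in\mathrm{EOC}_N$ | all $L$ |

In the first case, (2) gives $L(1-c^L)\to\beta_q$ in probability and in all moments. This is the law of Hayou et al., now for the finite network and for inputs of arbitrary norms. When (1) holds and $L/N\to\infty$, we get instead

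$$\mathbb E[1-c^L]\sim\beta_q\sqrt{\frac{2\nu}{\pi NL}}.$$

On average, a finite network on its own edge therefore forgets its inputs more slowly than an infinite one. By (3), $p=1/2$ is the only order for which the infinite-width prediction holds at all depths.

### 3.2 Typical and rare networks

The slow decay of the mean comes from a small fraction of the networks. Let $Y=N(1-c^L)/(\nu\beta_q)$.

**Proposition 2.** In the setting of Theorem 1, assume that $t\to\infty$. Then $\log Y/(2\sqrt t)$ converges in law to $-|Z|$, and for every $v>0$,

$$\mathbb P(Y>v)\sim\frac1{\sqrt{2\pi t}}\int_v^\infty\frac{e^{-x/2}}{x}\,dx.$$

Thus $Y$ is exponentially small in $\sqrt{L/N}$ for a typical network, while a fraction of order $\sqrt{N/L}$ of the networks have $1-c^L$ of order $1/N$.

### 3.3 Near the edge

The next result shows that an error of order $1/N$ in the initialization changes the behaviour at large depth. Write $A_t^\mu=\int_0^te^{2(B_s-\mu s)}ds$.

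**Proposition 3.** Let $N,L\to\infty$ with $N\lambda_N\to2\nu\mu$ for some $\mu\in\mathbb R$. Then, for every $p>0$,

$$\mathbb E[Y^p]=\mathbb E\big[(A_t^\mu)^{-p}\big]\,e^{o(1+t)}.$$

Suppose also that $t\to\infty$. If $\mu>0$, then $\mathbb E[Y^p]\to2^p\Gamma(\mu+p)/\Gamma(\mu)$. If $\mu<0$, then $\limsup t^{-1}\log\mathbb E[Y^p]<0$.

*Example:* The infinite-width EOC corresponds to $\mu=\kappa/(2\nu)$. For Tanh with $\sigma_b^2=0.05$, Caesar (2026) reports $\kappa\approx-1.68$. With this sign, the uncorrected initialization loses information exponentially in $L/N$.

## 4. Discussion

One additional constant, $\nu$, extends the law $1-c^L\sim\beta_q/L$ to wide networks of every large depth. The width changes the exponent of the mean from $1$ to $1/2$ and leaves the mean of $\sqrt{1-c^L}$ asymptotically unchanged.

Our assumptions on $\phi$ are stronger than those needed at infinite width. We use boundedness to keep the covariances in a compact set for all time, so ELU and SiLU are not covered. We also keep $\sigma_b>0$ fixed and give no bound on $n_0$. All results concern the network at initialization.

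## A. Proofs

All estimates are for $N$ large. Constants $C$ never depend on $N$, the depth or the state of the chain. We write $\|\cdot\|_k$ for the norm in $L^k(\mathbb P)$. We use two classical identities in law:

- (Bougerol, 1983) For fixed $t$ and $Z$ independent of $B$, $\sqrt{A_t}\,Z\overset d=\sinh B_t$.
- (Dufresne, 1990) For $\mu>0$, $1/(2A^\mu_\infty)$ has the Gamma law with shape $\mu$ and scale $1$.

### A.1 Regular points: Lemma 1

For Tanh-like $\phi$ we have $0\le x\phi(x)\phi'(x)\le\phi(x)^2$, hence $0\le xF'(x)\le F(x)-\sigma_b^2$. So $F$ is bounded and non-decreasing, and $F(x)/x$ is strictly decreasing. It follows that $F$ has a unique fixed point $q$, which attracts every orbit, and that $0\le F'(q)\le1-\sigma_b^2/q$. The lower bound on $\phi'$ extends from infinity to all of $\mathbb R$, because $\phi'$ is non-increasing in $|x|$ on each half-line. ∎

### A.2 The chain of covariances: Proposition 1

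Given the previous layers, write

$$(y_i^l(a),y_i^l(b))\overset d=(U+\sqrt DZ_1,\;U-\sqrt DZ_1),\qquad U=rZ_1+\sqrt wZ_2.$$

This defines the state $z_l=(x,D)$, where $x=(w,r)$. The two variances and the correlation satisfy

$$q_\pm=w+(r\pm\sqrt D)^2,\qquad c=\frac{w+r^2-D}{\sqrt{q_+q_-}},\qquad 1-c^2=\frac{4wD}{q_+q_-}.\tag{4}$$

Put

$$\phi_+=\frac{\phi(U+\sqrt DZ_1)+\phi(U-\sqrt DZ_1)}2,\qquad\phi_-=\frac{Z_1}2\int_{-1}^1\phi'(U+s\sqrt DZ_1)\,ds,$$

and let $\langle\cdot\rangle$ be the average over $N$ independent copies of $(Z_1,Z_2)$. The chain $(z_l)$ is generated by independent copies of the random map $Tz=(\Phi(z),De^{\xi(z)})$, where $\Phi=(w^+,r^+)$ and

$$e^\xi=\sigma_{w,N}^2\langle\phi_-^2\rangle,\qquad r^+=\sigma_{w,N}^2e^{-\xi/2}\langle\phi_+\phi_-\rangle,\qquad w^+=\sigma_{b,N}^2+\sigma_{w,N}^2\langle\phi_+^2\rangle-(r^+)^2.$$

These formulas also make sense at $D=0$. Since $a\ne b$, the chain almost surely stays in $\{D>0\}$.

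Cauchy–Schwarz gives $w^+\ge\sigma_{b,N}^2$. As $\phi$ is bounded, there is $K$ such that $z_1$ and the range of $T$ lie in

$$\mathcal K=\mathcal X\times[0,K],\qquad\mathcal X=[1/K,K]\times[-K,K].$$

We take $K>1/q$ and set $x_*=(q,0)$, $z_*=(x_*,0)$ and $\Theta=(\Phi,\xi)$. A tilde means that averages are replaced by expectations. A bar means that, in addition, $\sigma^N$ is replaced by $\sigma$.

**Lemma 2.** We have $\tilde\Theta\to\bar\Theta$ in $\mathcal C^1(\mathcal K)$. For every $k$, uniformly in $z\in\mathcal K$,

$$\mathbb Ee^{k|\xi|}\le C_k,\qquad\|\Theta-\tilde\Theta\|_k+\|\nabla\Theta-\nabla\tilde\Theta\|_k\le C_kN^{-1/2}.$$

The Taylor expansion of $\Theta$ to order $j$ in the centred averages has remainder $O(N^{-(j+1)/2})$ in $L^k$.

*Proof.* For $g\in\mathcal C^2$,

$$\partial_D\,\frac{g(U+\sqrt DZ_1)+g(U-\sqrt DZ_1)}2=\frac{Z_1^2}4\int_{-1}^1g''(U+s\sqrt DZ_1)\,ds.$$

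Taking $g=\phi$ and $g=\phi'$ shows that $\phi_\pm$ are $\mathcal C^1$ on $\mathcal K$, with values and gradients bounded by a polynomial in $|Z_1|,|Z_2|$.

Also $|\phi_-|\ge C^{-1}|Z_1|e^{-C(Z_1^2+Z_2^2)}$, so $\mathbb E|\phi_-|^{-\delta}\le C$ for some $\delta>0$. For $N\ge2k/\delta$, the arithmetic–geometric mean inequality and Jensen's inequality give

$$\mathbb E\langle\phi_-^2\rangle^{-k}\le\big(\mathbb E|\phi_-|^{-2k/N}\big)^N\le C^{2k/\delta}.$$

Now $\Theta$ and $\nabla\Theta$ are smooth functions of $\sigma^N$ and of finitely many averages. Their derivatives are bounded by polynomials in these averages and in $1/\langle\phi_-^2\rangle$. Each centred average is $O(N^{-1/2})$ in every $L^k$. Taylor's formula and Hölder's inequality conclude. ∎

By induction and independence, any fixed number of iterations of $T$ converges to the corresponding iterate of $\bar T$, together with its Jacobian, in every $L^k$ and uniformly in the starting point. The moment bounds also justify the differentiations under $\mathbb E$ below.

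**Lemma 3.** We have $\bar T^n\to z_*$ uniformly on $\mathcal K$. Moreover, $\bar\xi(z_*)=0$, $\nabla_x\bar\xi(z_*)=(\chi'(q),0)$ and $\nabla_x\bar\Phi(z_*)=\alpha I$.

*Proof.* Let $S=w+r^2$. At $D=0$, Gaussian integration by parts gives

$$\bar S^+=F(S),\qquad e^{\bar\xi}=\chi(S)+2r^2\chi'(S),\qquad\bar r^+=rF'(S)e^{-\bar\xi/2}.\tag{5}$$

This proves the statements at $z_*$.

The compact set $\Omega=\bigcap_n\bar T^n\mathcal K$ satisfies $\bar T\Omega=\Omega$, and it suffices to show that $\Omega=\{z_*\}$. The variances evolve by $F$. Its iterates converge uniformly on compact sets, because $q$ is globally attracting and $|\alpha|<1$. Hence $q_\pm=q$ on $\Omega$.

On $\Omega$ the correlation therefore evolves by the infinite-width correlation function $f$. We have $f(1)=1$ and, for $|c|<1$,

$$f'(c)=\sigma_w^2\,\mathbb E\big[\phi'(\sqrt qZ_1)\,\phi'\big(\sqrt q(cZ_1+\sqrt{1-c^2}Z_2)\big)\big]<1,$$

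by Cauchy–Schwarz, since $\phi'$ is not constant. Thus $f(c)>c$ for $c<1$. A minimizer of $c$ on $\Omega$ has a preimage in $\Omega$, so the minimum is $1$. This means that $D=0$ and $S=q$ on $\Omega$.

Cauchy–Schwarz applied to $\alpha=q^{-1/2}\sigma_w^2\mathbb E[Z(\phi\phi')(\sqrt qZ)]$ gives

$$\alpha^2\le\sigma_w^2\mathbb E[Z^2\phi'(\sqrt qZ)^2]=1+2q\chi'(q).$$

So by (5), on $\Omega$,

$$\frac{(\bar r^+)^2}{\bar w^+}=\frac{\alpha^2r^2}{w+r^2(1+2q\chi'(q)-\alpha^2)}\le\alpha^2\,\frac{r^2}w.$$

The maximum of $r^2/w$ on $\Omega$ is therefore $0$. ∎

Define $Pg(x)=\mathbb Eg(\Phi(x,0))$ and $e_N(x)=\mathbb E\xi(x,0)$.

**Lemma 4.** The kernel $P$ has a unique invariant law $\pi_N$, and $\pi_N\to\delta_{x_*}$. For $g\in\mathcal C^1(\mathcal X)$, the series $Hg=\sum_{n\ge0}(P^ng-P^ng(x_*))$ satisfies

$$Hg-PHg=g-\pi_N(g),\qquad\|Hg\|_{\mathcal C^1}\le C\|\nabla g\|_\infty.$$

The functions $h_N=He_N$ converge in $\mathcal C^1$ to $\bar h=\sum_{n\ge0}\bar\xi\circ\bar T^n(\cdot,0)$. We have $\bar h(x_*)=0$ and $\nabla\bar h(x_*)=(\gamma,0)$.

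*Proof.* By Lemma 3, for some $n_1$ the $n_1$-th iterate of $\bar\Phi(\cdot,0)$ has Jacobian of norm at most $1/4$ on $\mathcal X$. For large $N$, the Jacobian of the random iterate has expected norm at most $1/2$. Hence

$$\|\nabla P^ng\|_\infty\le C2^{-n/n_1}\|\nabla g\|_\infty.$$

Since $\mathcal X$ is compact and convex, $P^ng$ converges geometrically to a constant $\pi_N(g)$. This gives the invariant law and the claims on $H$. Invariance and Lemmas 2 and 3 give $\pi_N\to\delta_{x_*}$. The series for $h_N$ converges term by term in $\mathcal C^1$ and is geometrically dominated. Finally, $\nabla\bar h(x_*)=\sum_n\alpha^n(\chi'(q),0)$. ∎

*Proof of Proposition 1.* The pair $(y_i^l(a),\partial y_i^l(a)/\partial a_1)$ is conditionally distributed as $(U,\sqrt{D'}Z_1)$, where $x$ evolves by $\Phi(\cdot,0)$ and $\log D'$ has increments $\xi(x,0)$. Whatever $a$ is, $x$ lies in $\mathcal X$ after one step. Therefore

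$$\lambda_N=\pi_N(e_N).$$

Now let $\sigma^N=\sigma(s)$ with $|s|\le N^{-1/2}$. At $D=0$ we have

$$\tilde S^+=q+e^s(F(S)-q),\qquad\tilde\xi=s+\bar\xi,\qquad\tilde r^+=e^{s/2}\bar r^+.$$

So $\tilde\Phi(\cdot,0)$ fixes $x_*$. Its $n_1$-th iterate is a $\frac12$-contraction and differs from the random iterate by $O(N^{-1/2})$ in $L^4$. For $x\sim\pi_N$ this yields $\|x-x_*\|_4\le\frac12\|x-x_*\|_4+CN^{-1/2}$, so $\|x-x_*\|_4=O(N^{-1/2})$.

We expand one step around $x_*$ using Lemma 2 and (5). By stationarity, up to errors $O(N^{-3/2})$,

$$\mathbb E(S-q)^2=\alpha^2\mathbb E(S-q)^2+\frac{v_1}N,\qquad\mathbb Er^2=\alpha^2\mathbb Er^2+\frac{v_2}N,$$

$$\mathbb E(S-q)=e^s\Big(\alpha\,\mathbb E(S-q)+\tfrac12F''(q)\,\mathbb E(S-q)^2\Big),$$

$$\lambda_N=s-\frac{v_0}{2N}+\chi'(q)\,\mathbb E(S-q)+\tfrac12\big(\chi''(q)-\chi'(q)^2\big)\mathbb E(S-q)^2+2\chi'(q)\,\mathbb Er^2.$$

The term $-v_0/(2N)$ is the mean of the quadratic term in the expansion of $\log\langle\phi_-^2\rangle$. Substitution gives the stated formula.

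The estimates hold along every sequence $|s_N|\le N^{-1/2}$, hence uniformly on this interval. For fixed large $N$, $\lambda_N$ is thus a uniform limit of the continuous functions $s\mapsto P^ne_N(x_*)$. It has opposite signs at $\pm N^{-1/2}$, so it has a zero, and the expansion locates that zero. ∎

### A.3 Reduction to one dimension

From now on $\lambda_N=O(1/N)$. Define

$$\zeta(z)=\xi(z)+h_N(\Phi(z))-h_N(x),\qquad\eta(x)=\zeta(x,0)-\lambda_N,\qquad v_N(x)=\mathbb E\eta(x)^2,$$

$$\Delta=\tfrac14\pi_N(v_N),\qquad\mu_N=\frac{\lambda_N}{2\Delta},\qquad j_N=\tfrac12Hv_N.$$

One layer will correspond to a time step $\Delta$. We use the exact variance at width $N$ here, since an error in it would accumulate at large depth.

By Lemma 4, $\eta$ is centred. It is a Lipschitz function of $\Theta$, so $\|\eta\|_k\le C_kN^{-1/2}$ and $\nabla v_N=2\mathbb E[\eta\nabla\eta]=O(N^{-1/2})$. Therefore

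$$\tfrac12v_N+Pj_N-j_N=2\Delta,\qquad\|j_N\|_{\mathcal C^1}\le CN^{-1/2}.\tag{6}$$

If $x_N\to x_*$, Lemmas 2 and 4 show that $\eta(x_N)$ differs from the centred version of $\sigma_w^2\langle\phi_-^2+\gamma\phi_+^2\rangle$ by $o(N^{-1/2})$ in $L^2$. Hence $Nv_N(x_N)\to4\nu$. Since $Nv_N$ is bounded and $\pi_N\to\delta_{x_*}$, we get

$$N\Delta\to\nu.$$

In particular, $L\Delta\sim t$ and $\mu_N$ is bounded.

**Lemma 5.** Fix $p>0$ and $L=L_N\to\infty$. There are numbers $\varepsilon=\varepsilon_N\to0$ with $\varepsilon\ge\sqrt\Delta$, and functions $X$ on $\mathcal K\cap\{D>0\}$ depending on $N$, such that the following hold with $X_l=X(z_l)$.

(a) For every $z$, we have $\sqrt\Delta\,D/\varepsilon\le\Delta e^{-X(z)}\le\varepsilon$ and

$$X(Tz)-X(z)=-2\mu_N\Delta-\eta(x)+\Delta e^{-X(z)}V,\qquad\|V-1\|_8\le\varepsilon.$$

Moreover, $\mathbb Ee^{k|X(Tz)-X(z)|}\le C_k$ for every $k$.

(b) $e^{X_1}\le\varepsilon\min(1,L\Delta)$.

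(c) $Ye^{X_L}\to1$ in probability, and $\mathbb E[Y^p]\sim\mathbb E[e^{-pX_L}]$.

*Proof.* Fix $\delta\in(0,1)$. We construct $X$ so that, for large $N$, all errors are at most $C\delta$, with $C$ independent of $\delta$. Letting $\delta\to0$ slowly enough with $N$ then gives the lemma.

*Construction.* Let $R_N(z)=q\beta_qe^{-h_N(x)}/(2D)$, so that $R_N(Tz)=R_N(z)e^{-\zeta(z)}$. Define $\bar R$ and $\bar\zeta$ in the same way from $\bar h$ and $\bar T$. The function $\bar\zeta$ is $\mathcal C^1$ and vanishes at $D=0$. Hence

$$J=\bar R\circ\bar T-\bar R=\bar R\,(e^{-\bar\zeta}-1)$$

extends continuously to $\mathcal K$.

To find $J(z_*)$, follow the $\bar T$-orbit of $(q-D,0,D)$ for a small $D>0$. Along it, $1-c=2D/q$ and $c$ evolves by $f$. Since $f'(1)=1$ and $f''(1)=2/\beta_q$, the increments of $1/(1-c)$ tend to $1/\beta_q$, as in Hayou et al. (2019). Thus $\bar R\sim n$ at step $n$, which forces $J(z_*)=1$.

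Choose $n$ with $|J\circ\bar T^n-1|\le\delta$ on $\mathcal K$. Set $Q=Q_0+\sum_{i=0}^{n-1}J\circ\bar T^i$, where the constant $Q_0$ is so large that $\min Q\ge1/\delta$ and $\max Q\le2\min Q$. Then $J+Q\circ\bar T-Q=J\circ\bar T^n$. We define

$$\rho=R_N+Q,\qquad X=\log(\Delta\rho).$$

*Parts (a) and (b).* We have $\rho\ge1/\delta$. For fixed $\delta$, both $D\rho$ and $\rho(z_1)$ are bounded as $N\to\infty$. This gives the first inequalities of (a), and (b). Also $|X(Tz)-X(z)|\le|\zeta(z)|+\log2$, which gives the exponential moments.

Write $\rho(Tz)=e^{-\zeta(x,0)}(\rho(z)+V_0)$, where

$$V_0=R_N(z)\big(e^{\zeta(x,0)-\zeta(z)}-1\big)+e^{\zeta(x,0)}Q(Tz)-Q(z).$$

By Lemmas 2 and 4, uniformly in $z$ and in every $L^k$, we have $\zeta(x,0)\to0$ and

$$\frac{\zeta(z)-\zeta(x,0)}D=\int_0^1\partial_D\zeta(x,sD)\,ds\longrightarrow\frac{\bar\zeta(z)}D.$$

So $V_0\to J\circ\bar T^n$ in the same sense, and eventually $\|V_0-1\|_{32}\le2\delta$.

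Put $\Lambda=\log(1+V_0/\rho)$ and $V=\rho\Lambda$. The identity in (a) then holds. We have $|\Lambda|\le|\zeta(x,0)|+|\zeta(z)|+\log2$ and $|V-V_0|\le V_0^2e^{2|\Lambda|}/\rho$. Hence $\|V-1\|_8\le C\delta$.

*Part (c).* By (4), $(1-c)/D$ extends continuously to $\mathcal K$, with value $2/q$ at $z_*$. So $\psi_N=(1-c)\rho/\beta_q$ converges uniformly to a continuous $\psi$ with $\psi(z_*)=1$. Choose $n'$ with $|\psi^p\circ\bar T^{n'}-1|\le\delta$, and condition on $z_{L-n'}$.

Uniformly in this state, $\psi_N(z_L)^p-\psi(\bar T^{n'}z_{L-n'})^p\to0$ in $L^2$. By (a), the weight $e^{-p(X_L-X_{L-n'})}$ has bounded second moment and mean bounded away from zero. Thus, for large $N$,

$$\mathbb E|\psi_N(z_L)^p-1|\le2\delta,\qquad\mathbb E\big[|\psi_N(z_L)^p-1|\,e^{-pX_L}\big]\le2\delta\,\mathbb Ee^{-pX_L}.$$

Since $Y=(N\Delta/\nu)\,\psi_N(z_L)e^{-X_L}$, this proves (c). ∎

We next compare one layer with the operator

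$$\mathcal L_{\theta,m}=2\partial_y^2+(\theta e^{-y}-2m)\partial_y,$$

where $\theta\in[\frac12,2]$ and $m$ is bounded. Primes denote derivatives in $y$. For a function $u(s,y)$, set

$$\hat u(s,z)=u(s,X(z))+j_N(x)\,u''(s,X(z)).$$

**Lemma 6.** Let $u$ be a smooth solution of $\partial_su=\mathcal L_{\theta,m}u$. Let $W>0$ satisfy $W(y+h)\le Ce^{C|h|}W(y)$. Suppose that, for $s\in[\tau,\tau+\Delta]$ and $y\ge\log(\Delta/\varepsilon)$,

$$(e^{-y}+|m|+|\mu_N|)\sum_{i=1}^4|u^{(i)}|+|u^{(3)}|+|u^{(4)}|\le W(y).$$

Then, with $y=X(z)$,

$$\mathbb E\hat u(\tau,Tz)-\hat u(\tau+\Delta,z)=\Delta\big[(1-\theta)e^{-y}+2(m-\mu_N)\big]u'(\tau,y)+O(\varepsilon\Delta W(y)).$$

*Proof.* Let $\Xi=X(Tz)-y$ and $\delta=\Delta(e^{-y}+|\mu_N|)\le C\varepsilon$. Lemma 5(a) gives $\|\Xi+\eta\|_8\le C\delta$ and

$$\mathbb E\Xi=\Delta(e^{-y}-2\mu_N)+O(\varepsilon\delta),\qquad\mathbb E\Xi^2=v_N(x)+O(\varepsilon\delta),$$

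$$\mathbb E[\Xi^2e^{C|\Xi|}]\le C(\Delta+\delta),\qquad\mathbb E[|\Xi|^3e^{C|\Xi|}]\le C\varepsilon(\Delta+\delta).$$

The hypothesis gives $\delta(|u'|+|u''|)\le\Delta W$. For $i=3,4$ and $h$ between $0$ and $\Xi$, it also gives

$$(\Delta+\delta)\,|u^{(i)}(\tau,y+h)|\le Ce^{C|h|}\Delta W(y).$$

By Taylor's formula,

$$\mathbb Eu(\tau,y+\Xi)=u+\Delta(e^{-y}-2\mu_N)u'+\tfrac12v_Nu''+O(\varepsilon\Delta W).$$

We turn to the term containing $j_N$. By (6), Lemma 2 and Lemma 5(a),

$$\mathbb Ej_N(\Phi(z))=Pj_N(x)+O(\sqrt\Delta D)=Pj_N(x)+O(\varepsilon\delta).$$

Since $\eta$ is centred and $j_N(\Phi(z))$ has standard deviation $O(\Delta)$, we also have $\mathbb E[j_N(\Phi(z))\Xi]=O(\sqrt\Delta(\Delta+\delta))$. Expanding $u''$ to first order gives

$$\mathbb E[j_N(\Phi(z))\,u''(\tau,y+\Xi)]=Pj_N(x)\,u''+O(\varepsilon\Delta W).$$

Adding the two expansions and using (6), we obtain

$$\mathbb E\hat u(\tau,Tz)=\hat u(\tau,z)+\Delta\,\mathcal L_{1,\mu_N}u+O(\varepsilon\Delta W).$$

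Finally, differentiating the equation gives $|\partial_su'|+|\partial_su''|\le CW$, and hence $|\partial_s^2u|\le C(1+e^{-y})W$. As $\Delta(1+e^{-y})\le2\varepsilon$,

$$\hat u(\tau+\Delta,z)=\hat u(\tau,z)+\Delta\,\mathcal L_{\theta,m}u+O(\varepsilon\Delta W).$$

Subtracting proves the lemma. ∎

### A.4 Comparison with a diffusion: Proposition 3

Write $\mathcal E_s=e^{2(B_s-ms)}$ and

$$u_{\theta,m}(s,y)=\mathbb E\big[(e^y\mathcal E_s+\theta A_s^m)^{-p}\big],\qquad I_m(s)=\mathbb E[(A_s^m)^{-p}].$$

The logarithm of $\mathcal E_s(e^y+\theta\int_0^s\mathcal E_v^{-1}dv)$ is a diffusion with generator $\mathcal L_{\theta,m}$. By time reversal, $u=u_{\theta,m}$ is the solution of its backward equation with initial value $e^{-py}$.

The ratio $\varpi=e^y\mathcal E_s/(e^y\mathcal E_s+\theta A^m_s)$ lies in $(0,1]$ and satisfies $\varpi'=\varpi(1-\varpi)$. Differentiating under the expectation, and then using the equation, gives

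$$0<-u'\le pu,\qquad|u^{(i)}|\le C|u'|\quad(1\le i\le4),\qquad|\partial_su'|\le C(1+e^{-y})|u'|.$$

So Lemma 6 applies with $W=C(1+e^{-y})|u'(\tau,y)|$, and $\hat u=(1+O(\varepsilon))u$.

Let $u_\pm$ correspond to $\theta=1\mp C_0\varepsilon$ and $m_\pm=\mu_N\pm C_0\varepsilon$. For a large fixed $C_0$, the main term in Lemma 6 dominates the error. It is negative for $u_+$ and positive for $u_-$. Iterating, we get for all $l,n$,

$$(1-C\varepsilon)\,u_-(n\Delta,X_l)\le\mathbb E[e^{-pX_{l+n}}\mid z_l]\le(1+C\varepsilon)\,u_+(n\Delta,X_l).\tag{7}$$

This uses only part (a) of Lemma 5, so it holds for every exponent $p>0$.

To remove the initial condition, we show that

$$0\le-\frac{d}{ds}I_m(s)=p\,\mathbb E[\mathcal E_s(A_s^m)^{-p-1}]\le\frac{C\,I_m(s)}{\min(1,s)}.\tag{8}$$

Let $v=\min(1,s)$ and write $A_s^m=A^m_{s-v}+\mathcal E_{s-v}A^\circ$ and $\mathcal E_s=\mathcal E_{s-v}\mathcal E^\circ$. The pair $(A^\circ,\mathcal E^\circ)$ is a copy of $(A_v^m,\mathcal E_v)$, independent of $G=A^m_{s-v}+v\mathcal E_{s-v}$. The ratio $A_s^m/G$ lies between $1$ and $A^\circ/v$, and $\mathcal E_s/A_s^m\le\mathcal E^\circ/A^\circ$. All positive and negative moments of $A^\circ/v$ and $\mathcal E^\circ$ are bounded. So the expectation in (8) is at most $Cv^{-1}\mathbb EG^{-p}$, while $I_m(s)\ge C^{-1}\mathbb EG^{-p}$. This proves (8).

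By convexity and (8), $u_{\theta,m}(s,y)=\theta^{-p}I_m(s)\big(1+O(e^y/\min(1,s))\big)$. Combining this with (7), (8) and Lemma 5(b,c) yields

$$(1-o(1))\,I_{m_-}(L\Delta)\le\mathbb E[Y^p]\le(1+o(1))\,I_{m_+}(L\Delta).\tag{9}$$

The definition of $I_m$ gives $|\log I_m(s)-\log I_{m'}(s)|\le2p|m-m'|s$. Since $L\Delta\sim t$, (8) and (9) imply

$$\mathbb E[Y^p]=I_{\mu_N}(t)\,e^{o(1+t)}.\tag{10}$$

*Proof of Proposition 3.* Here $\mu_N\to\mu$, so (10) gives the first claim. Now let $t\to\infty$.

For $m>0$, Dufresne's identity gives $I_m(\infty)=2^p\Gamma(m+p)/\Gamma(m)$, which is continuous in $m$. As $I_m(s)$ is monotone in both $m$ and $s$, (9) proves the claim for $\mu>0$.

For $\mu<0$, choose $0<k<\min(p,-\mu)$. For $t\ge2$ we have $(A_t^\mu)^{-p}\le(A_1^\mu)^{k-p}(A_t^\mu-A_{t-1}^\mu)^{-k}$. Independence of increments gives $I_\mu(t)\le Ce^{2k(k+\mu)t}$, and the exponent is negative. ∎

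### A.5 Arbitrarily large depth: Theorem 1 and Proposition 2

Recall that (2) is the statement $\mathbb E[Y^p]\sim I_0(t)$, and that (1) gives $\mu_N\sqrt t\to0$. By passing to subsequences, we may assume that $t$ is bounded or that $t\to\infty$. In the first case $\mu_Nt\to0$, and (10) proves (2).

Assume from now on that $t\to\infty$. The error in (10) is then too large, and we need different test functions. Let $g_s$ be the density of $\mathcal N(0,s)$, and define

$$u(s,y)=\mathbb E\,g_s\big(\operatorname{arsinh}(e^{y/2}Z)\big),\qquad\omega_s(y)=\frac1{1+y_+^2/s}.$$

**Lemma 7.** We have $\partial_su=\mathcal L_{1,0}u$. For $s\ge1$ and $1\le i\le4$,

$$u\le Cs^{-1/2}\omega_s,\qquad|u^{(i)}|\le Cs^{-1}\omega_s,\qquad e^{-y}|u^{(i)}|\le Cs^{-3/2}\omega_1,$$

$$|u^{(3)}|+|u^{(4)}|\le C\big(s^{-3/2}\omega_1+s^{-2}\omega_s\big).$$

Moreover, if a measure $\mathfrak n$ satisfies $\sup_{s\ge1}\int u(s,\cdot)\,d\mathfrak n\le\mathcal A$, then for $r,s\ge1$,

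$$\mathfrak n((-\infty,r])\le C\mathcal Ar,\qquad\int\omega_s\,d\mathfrak n\le C\mathcal A\sqrt s.\tag{11}$$

*Proof.* The function $k(s,v)=g_s(\operatorname{arsinh}v)$ satisfies $\partial_sk=\frac12\partial_v^2k+\frac12(v\partial_v)^2k$. At $v=e^{y/2}Z$ we have $\mathbb E(v\partial_v)^2k=4u''$. Gaussian integration by parts gives $\mathbb E\partial_v^2k=2e^{-y}u'$. This proves the equation.

Let $\ell(y)=\operatorname{arsinh}(e^{y/2})$ and $G=g_s\circ\ell$. We first prove the four bounds for $G$, using

$$|g_s^{(j)}(\ell(y))|\le Cs^{-(j+1)/2}\omega_s(y)\quad(0\le j\le4),\qquad|g_s'(\ell)|\le\ell\,s^{-3/2}.$$

The derivatives of $\ell$ are bounded, which gives the first two bounds. For the other two we distinguish two cases.

- For $y\le0$, $\ell$ and its derivatives are $O(e^{y/2})$. Hence $|G^{(i)}|\le Cs^{-3/2}e^y$, which suffices.
- For $y\ge0$, we have $|G^{(i)}|\le C(1+y)s^{-3/2}$, which gives the third bound. In $G^{(3)}$ and $G^{(4)}$, each term containing $g_s'$ or $g_s''$ also contains a factor $\ell^{(j)}=O(e^{-y})$ with $j\ge2$. The other terms are $O(s^{-2}\omega_s)$.

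Now $u(s,y)=\mathbb EG(y+h)$ with $h=\log Z^2$. The bounds pass to $u$ because $\omega_s(y+h)\le2(1+h^2)\omega_s(y)$ and $\mathbb E[(1+e^h)(1+h^2)]<\infty$.

Restricting to $|Z|\le1$ shows that $u(r^2,y)\ge1/(Cr)$ for $y\le r$. This gives the first part of (11). The second follows from

$$\int\omega_s\,d\mathfrak n=\int_0^\infty|\omega_s'(r)|\,\mathfrak n((-\infty,r])\,dr.\qquad∎$$

The next estimate is the step that makes the result uniform in the depth.

**Lemma 8.** Uniformly in $s\ge1$,

$$\sqrt t\;\mathbb Eu(s,X_L)=\sqrt{\frac t{2\pi(s+t)}}+o(1).\tag{12}$$

Moreover, $\sqrt t\,\mathbb Ee^{-2pX_L}\le C$.

*Proof.* Define the finite quantity

$$\mathcal M=\max_{1\le l\le L}\ \sup_{s\ge1}\ \sqrt{l\Delta/s}\;\,\mathbb E\omega_s(X_l).$$

For $\tau\ge1$, Lemma 6 applies with $\theta=1$, $m=0$ and

$$W=C\big(\tau^{-3/2}\omega_1+\tau^{-2}\omega_\tau+|\mu_N|\tau^{-1}\omega_\tau\big).$$

Taking expectations at layer $i$ gives

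$$\big|\mathbb E\hat u(\tau,z_{i+1})-\mathbb E\hat u(\tau+\Delta,z_i)\big|\le\frac{C\mathcal M\Delta}{\sqrt{i\Delta}}\big(\varepsilon\tau^{-3/2}+|\mu_N|\tau^{-1/2}\big).$$

Fix $l\le L$ and $s\ge1$, and sum over $1\le i<l$ with $\tau=s+(l-1-i)\Delta$. Up to constants, the two Riemann sums are bounded by

$$\int_0^{l\Delta}\frac{dv}{\sqrt v\,(1+l\Delta-v)^{3/2}}\le\frac2{\sqrt{l\Delta}},\qquad\int_0^{l\Delta}\frac{dv}{\sqrt{v(l\Delta-v)}}=\pi.$$

At the two endpoints we use $|\hat u(\tau,\cdot)-u(\tau,X)|\le C\varepsilon\tau^{-1}\omega_\tau(X)$. With $\varepsilon'=\varepsilon+|\mu_N|\sqrt{L\Delta}\to0$, we obtain

$$\sqrt{l\Delta}\;\big|\mathbb Eu(s,X_l)-u(s+(l-1)\Delta,X_1)\big|\le C\varepsilon'(1+\mathcal M).\tag{13}$$

Since $u(\tau,\cdot)\le(2\pi\tau)^{-1/2}$, we may apply (11) to $\sqrt{l\Delta}$ times the law of $X_l$, with $\mathcal A=1+C\varepsilon'(1+\mathcal M)$. This yields $\mathcal M\le C+C\varepsilon'\mathcal M$. Hence $\mathcal M\le C$ for large $N$, however large $L$ is.

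As $X_1\le0$, we have $u(\tau,X_1)=(2\pi\tau)^{-1/2}(1+O(1/\tau))$. So (13) with $l=L$ gives (12).

Finally, apply (7) with exponent $2p$ and $n=\lceil1/\Delta\rceil$. For this exponent, $u_+(n\Delta,y)\le C\min(1,e^{-2py})\le C\omega_1(y)$. Therefore

$$\mathbb Ee^{-2pX_L}\le C\,\mathbb E\omega_1(X_{L-n})\le C\mathcal M/\sqrt t.\qquad∎$$

**Lemma 9.** Let $\mathfrak n_n$ be measures on $\mathbb R$ for which $\sup_{s\ge1}\int u(s,\cdot)\,d\mathfrak n_n$ and $\int e^{-2py}d\mathfrak n_n$ are bounded. If $\int u(s,\cdot)\,d\mathfrak n_n\to(2\pi)^{-1/2}$ for each $s\ge1$, then

$$\int e^{-py}\,d\mathfrak n_n\to\frac{2^p\Gamma(p)}{\sqrt{2\pi}}.$$

*Proof.* By (11), every subsequence has a further subsequence with a vague limit $\mathfrak n$. The integrals of $u(s,\cdot)$ and of $e^{-py}$ pass to this limit. Indeed, both functions are $O(y^{-2})$ at $+\infty$, where the mass grows at most linearly, and the bound on $\int e^{-2py}d\mathfrak n_n$ controls $-\infty$.

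The image of $\mathfrak n\otimes\mathcal N(0,1)$ under $(y,Z)\mapsto\operatorname{arsinh}(e^{y/2}Z)$ is symmetric, and it integrates $e^{-v^2/(2s)}$ to $\sqrt s$ for all $s\ge1$. By uniqueness of Laplace transforms, it equals $(2\pi)^{-1/2}dv$. Computing the density of $e^{y/2}Z$ then gives

$$\int e^{-y/2}\exp(-v^2e^{-y}/2)\,\mathfrak n(dy)=(1+v^2)^{-1/2}.$$

This is again a Laplace transform, so it determines $\mathfrak n$. The substitution $x=e^{-y}$ shows that the solution is

$$\mathfrak n(dy)=(2\pi)^{-1/2}\exp(-e^{-y}/2)\,dy.$$

Integrating $e^{-py}$ against it concludes. ∎

*Proof of Theorem 1.* Lemmas 8, 9 and 5(c) give

$$\sqrt t\;\mathbb E[Y^p]\to2^p\Gamma(p)/\sqrt{2\pi}.\tag{14}$$

Lemma 9 also applies to $\sqrt t$ times the law of $\log A_t$. Indeed, Bougerol's identity gives

$$\mathbb Eu(s,\log A_t)=\mathbb Eg_s(B_t)=(2\pi(s+t))^{-1/2}.$$

Splitting the integral $A_t$ at time $1$ and using (11) gives

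$$\mathbb EA_t^{-2p}\le C\,\mathbb E\min(1,A_{t-1}^{-2p})\le C/\sqrt t.$$

So $\sqrt t\,I_0(t)$ has the same limit as in (14). This proves (2) and (3).

It remains to derive the special values of $M_p$, which are classical. Dominated convergence gives $M_p(0+)=1$. Comparing densities at $0$ in Bougerol's identity gives $\mathbb EA_t^{-1/2}=t^{-1/2}$. Time reversal and the same identity give

$$\mathbb E\frac1{A_t}=\mathbb E\frac{e^{2B_t}}{A_t}=\frac d{dt}\mathbb E\log A_t=\frac d{dt}\mathbb E\log\sinh^2(\sqrt tZ)=\frac{\mathbb E[B_t\coth B_t]}t.\qquad∎$$

*Proof of Proposition 2.* Take $s=vt$ in (12), with $v>0$ fixed. Since $|\ell(y)-y_+/2|\le1$ and $g_v$ is Lipschitz,

$$\mathbb E\,g_v\Big(\frac{(X_L)_+}{2\sqrt t}\Big)\to\frac1{\sqrt{2\pi(1+v)}}=\mathbb Eg_v(Z).$$

By the continuity theorem for Laplace transforms, $(X_L)_+/(2\sqrt t)$ converges in law to $|Z|$. In particular $\mathbb P(X_L\le0)\to0$, and Lemma 5(c) gives the first claim.

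By (14) for $p=1,2,\dots$, the finite measures $\sqrt t\,x\,\mathbb P(Y\in dx)$ converge in all moments to $(2\pi)^{-1/2}e^{-x/2}dx$ on $(0,\infty)$. This measure is determined by its moments, so the convergence is also weak. Integrating $x^{-1}\mathbf 1_{x>v}$ gives the second claim. ∎
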